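# Error probability for predictive recursion estimation of the support of a finite mixture

Claude

*Autonomous unpublished manuscript*

**Abstract.** Predictive recursion (PR) supplies a cheap substitute for the marginal likelihood of a mixture model, and maximizing it over subsets of a grid gives an estimate of the support. This paper asks how often that estimate is wrong. For weights $(i+1)^{-\gamma}$, $1/2<\gamma<1$, and a true mixture on a proper subset of the grid, minus the logarithm of the error probability is of exact order $(\log n)^{1/(1-\gamma)}$. The error probability therefore vanishes faster than every power of $n$, which is false for the Dirichlet marginal likelihood that PR approximates. The constant in the exponent is found when the truth has one component. When the truth is off the grid, and some grid point fails the first-order condition for belonging to the best approximation, the estimate is too large forever with positive probability.

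## 1 Introduction

Deciding which components are present in a finite mixture is difficult, largely because a model with a redundant component contains the truth on its boundary. Martin (2012, 2013) proposed a fast solution based on the *predictive recursion* (PR) algorithm of Newton et al. (1998) and Newton (2002). One fixes a finite grid, runs PR on its subsets, and keeps the subset $\hat U_n$ whose one-step predictions fit the data best. The criterion approximates a Dirichlet marginal likelihood and has no explicit penalty.

Since $\hat U_n$ takes finitely many values, its accuracy is measured by the probability that it is wrong. This probability does not seem to have been studied. We show that, when the true support $S$ is a proper subset of the grid and the weights are $(i+1)^{-\gamma}$,
$$
\exp\{-C(\log n)^{1/(1-\gamma)}\}\le \mathsf P(\hat U_n\ne S)\le\exp\{-c(\log n)^{1/(1-\gamma)}\}.
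$$
The exact Dirichlet marginal likelihood errs with probability at least $n^{-C}$, so in this respect the approximation improves on its target. When $S$ is one point we find the constant in the exponent. For normal mixtures it implies that a wrong estimate typically contains a grid point *farthest* from the truth.

The rate has a simple explanation. A redundant mass $x$ costs about $x^2$ per observation, so it goes unnoticed only if it is at most about $n^{-1/2}$. Each step can shrink a mass only slightly, and reaching that level takes about $(\log n)^{1/(1-\gamma)}$ unusual observations at the start of the sample. Under misspecification, ordinary observations can do the same job, and we show that $\hat U_n$ is then inconsistent for the support of the best approximating mixture.

## 2 Predictive recursion

Let $Y_1,Y_2,\ldots$ be independent with density $m$. Let $\mathscr U$ be a finite grid indexing known densities $p_u$. For nonempty $U\subseteq\mathscr U$, write $\mathbb F_U$ for the probability vectors supported in $U$, and put $m_f=\sum_u f(u)p_u$. Throughout,
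$$
w_i=(i+1)^{-\gamma},\quad \tfrac12<\gamma<1,\qquad W_n=\sum_{i=1}^n w_i,\qquad t_n=(\log n)^{1/(1-\gamma)}.
$$

**PR algorithm.** Start from a fixed $f_{0,U}\in\mathbb F_U$ that is positive on $U$. With $m_{i,U}=m_{f_{i,U}}$, set
$$
f_{i,U}(u)=f_{i-1,U}(u)\Bigl\{1-w_i+w_i\frac{p_u(Y_i)}{m_{i-1,U}(Y_i)}\Bigr\}.\tag{1}
$$
The support estimate $\hat U_n$ is any maximizer of $\ell_n(U)=\sum_{i=1}^n\log m_{i-1,U}(Y_i)$.

Consistency of PR for a fixed support is due to Ghosh and Tokdar (2006), Martin and Ghosh (2008) and Tokdar et al. (2009), whose Lyapunov function is used below. Martin and Tokdar (2009) treat misspecification, and Martin and Tokdar (2011) introduce the PR marginal likelihood. Martin (2012) identifies the limit of the normalized criterion for each $U$. On that basis Martin (2012, 2013) states that $\hat U_n$ converges to the support of the best mixture, the later paper including the misspecified case. However, all supersets of that support share the same limit, so the argument excludes only sets that miss an atom. The first-order expansion used by Dixit and Martin (2023) does not separate supersets either.

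For Bayesian estimates of the order of a mixture, Chambaz and Rousseau (2008) bound the probability of underestimation exponentially and that of overestimation polynomially. Grünwald and de Rooij (2005) show that plug-in and Bayesian predictive scores can differ under misspecification. The exponent $1/(1-\gamma)$ is familiar from the tails of random series $\sum i^{-\gamma}X_i$ with $X_i$ bounded above; see Iksanov and Wachtel (2023). The tilting calculation in Section 4.3 is the standard one for such series. The main work here is to connect a selection error to the early loss of the redundant mass.

## 3 Asymptotics for PR with fixed support

Write $K$ for Kullback–Leibler divergence. Two assumptions are in force throughout.

**Assumption 1.** The map $f\mapsto m_f$ is one-to-one on $\mathbb F_{\mathscr U}$. Equivalently, the $p_u$ are linearly independent.

**Assumption 2.** $K(m,m_f)$ attains a finite minimum over $\mathbb F_{\mathscr U}$ at some $f^\star$. Each $p_u$ vanishes almost everywhere on $\{m=0\}$, and $L_u=p_u/m_{f^\star}$ satisfies $\int L_u^2\,m<\infty$.

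By strict convexity $f^\star$ is unique. Let $S$ be its support. The model is *well specified* if $m=m_{f^\star}$. In that case Assumption 2 says only that $\int p_u^2/m<\infty$, which follows from Assumption 5 of Martin (2012).

For a vector $b$, put $L_b=\sum_u b(u)L_u$. Since $L_{f^\star}=1$, the ratio $L_u$ is bounded for $u\in S$. Fix $U\supseteq S$ and write
$$
f_i=f_{i,U},\quad g_i=f_{i,S},\quad r_i=\|f_i-f^\star\|,\quad \rho_i=\|g_i-f^\star\|,\quad x_i=\sum_{v\in U\setminus S}f_i(v).
$$
Statements about $f_i$ apply to $g_i$ on taking $U=S$. The update (1) reads
$$
f_i=f_{i-1}+w_i\Phi(Y_i,f_{i-1}),\qquad \Phi(\cdot,f)(u)=f(u)(L_u/L_f-1)\in[-1,1].
$$
We write $\mathsf E_i$ for expectation given $Y_1,\ldots,Y_i$. In one-step calculations, $w$ means $w_i$ and other unindexed quantities refer to time $i-1$. The positive constants $c,C$ may change from line to line and do not depend on time indices.

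The lower bounds will change the law of the data, so we allow densities other than $m$.

**Definition 1.** A density $q$ equivalent to $m$ is *neutral* for $U$ if $\mathsf E_qL_u^2<\infty$ and $\mathsf E_qL_u\le1$ for all $u\in U$.

Neutrality forces $\mathsf E_qL_u=1$ on $S$. The first-order conditions for $f^\star$ say that $m$ is neutral for every $U$. Only finitely many neutral densities will be used.

Three elementary inequalities recur. Since $w_i\le2^{-1/2}$,
$$
f_{i+1}\ge f_i/4,\qquad f_j\ge e^{-2(W_j-W_i)}f_i\quad(j\ge i).\tag{2}
$$
For $g\in\mathbb F_S$ positive on $S$, and in particular for $g=f^\star$,
$$
L_f/L_g\ge\min_{u\in S}f(u)/g(u).\tag{3}
$$
For neutral $q$ and $f,g\in\mathbb F_U$, Cauchy–Schwarz and linear independence give
$$
\mathsf E_q\bigl(\sqrt{L_f}-\sqrt{L_g}\bigr)^2\ge\tfrac14\bigl(\mathsf E_q|L_{f-g}|\bigr)^2\ge c\|f-g\|^2.\tag{4}
$$

Let $D(f)=\sum_{u\in S}f^\star(u)\log\{f^\star(u)/f(u)\}$ and $D_i=D(f_i)$. Pinsker's inequality and (2) give $r_i^2/2\le D_i\le C+2W_i$. On a sublevel set of $D$, the coordinates in $S$ are bounded away from zero. There $D(f)\le C\|f-f^\star\|$, and $D(g)\le C\|g-f^\star\|^2$ for $g\in\mathbb F_S$. The standard inequalities A1–A3 used below are stated in the Appendix.

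**Lemma 1.** *Suppose each $Y_i$, $i>k$, is independent of the past and has a neutral density. There are constants $c_0,c_1,C_1$ such that, for $i>k$ and $0<\theta\le c_0/w_i$,*
$$
\mathsf E_{i-1}e^{\theta(D_i-D_{i-1})}\le\exp\{\theta(-c_1w_ir_{i-1}^2+C_1w_i^2)\}.\tag{5}
$$
*Hence, for $z>0$, with conditional probability at least $1-e^{-c_0z/w_k}$ given the first $k$ observations,*
$$
D_j+c_1\sum_{i=k+1}^jw_ir_{i-1}^2\le D_k+C_1\sum_{i>k}w_i^2+z\quad\text{for all }j\ge k.\tag{6}
$$

*Proof.* Put $\tilde L=\max(L_f,1/3)$ and $\zeta=1/\tilde L-1\in[-1,2]$. Since $L_u/\tilde L$ is bounded for $u\in S$,
$$
D_i-D_{i-1}\le-\sum_{u\in S}f^\star(u)\log\{1+w(L_u/\tilde L-1)\}\le-w\zeta+Cw^2.
$$
Checking the cases $L_f\ge1/3$ and $L_f<1/3$ shows that
$$
\zeta+L_f-1\ge(\sqrt{L_f}-1)^2,\qquad \zeta^2\le C(\sqrt{L_f}-1)^2.
$$
With $H=\mathsf E_q(\sqrt{L_f}-1)^2$, we get $\mathsf E_q\zeta\ge H$ and $\mathsf E_q\zeta^2\le CH$. Thus $\mathsf E_qe^{-\theta w\zeta}\le e^{-\theta wH/2}$ when $\theta w$ is small. Now (4) gives (5), and A1 with $\theta=c_0/w_k$ gives (6). ∎

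Fix $\beta\in(1/4,\gamma/2)$ and let $\eta_i=(i+1)^{-\beta}$. Then $\sum\eta_i^4<\infty$ and $w_i/\eta_i^2\to0$.

**Lemma 2.** *For each $\varepsilon>0$, $\ \mathsf P(r_i>\varepsilon\text{ or }\rho_i>\eta_i\text{ for some }i\ge k)\le Ce^{-k^c}$.*

*Proof.* If $D_{i-1}>1$, then $r_{i-1}\ge c$ and $D_{i-1}\le Ciw_i$. Otherwise $D_{i-1}\le Cr_{i-1}$. In both cases
$$
D_{i-1}/i\le C(w_ir_{i-1}^2+i^{-2}w_i^{-1}).
$$
Take $\theta_i=c_0(i+1)^\alpha$, so that $\theta_i-\theta_{i-1}\le\alpha\theta_i/i$. For small $\alpha>0$, (5) yields
$$
\mathsf E_{i-1}e^{\theta_iD_i}\le\exp\{\theta_{i-1}D_{i-1}+C\theta_i(w_i^2+i^{-2}w_i^{-1})\}.
$$
The last term is summable if $\alpha<\min(2\gamma-1,1-\gamma)$. So $\sup_i\mathsf Ee^{\theta_iD_i}<\infty$, and Markov's inequality proves the claim about $r_i$.

Now take $U=S$, and choose $c'\in(0,1)$ with $c_1r_i^2\ge c'D_i$ whenever $D_i\le1$. Fix $j$ and put $j_0=\lceil j/2\rceil$. Redefine $\theta_j=c_0/(2w_j)$ and $\theta_{i-1}=(1-c'w_i)\theta_i$. Since $w_i\le2w_j$ for $i\ge j_0$, iterating (5) gives
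$$
\mathsf E\bigl(e^{\theta_jD_j};\ D_i\le1\text{ for }j_0\le i<j\bigr)\le\exp\Bigl(\theta_{j_0}+C_1\sum_{i=j_0+1}^j\theta_iw_i^2\Bigr).
$$
The right side is bounded, because $\theta_{j_0}\le\theta_je^{-c'(W_j-W_{j_0})}$ and $c'\sum\theta_iw_i\le\theta_j$. Together with the first part, this gives
$$
\mathsf P(\rho_j>\eta_j)\le Ce^{-cj^{\gamma-2\beta}}+Ce^{-j^c}.
$$
Sum over $j\ge k$. ∎

The two runs see the same data, and comparing them requires cancelling their common noise. For $v\in U\setminus S$, let $b_v\in\mathbb R^S$ be such that $L_{b_v}$ is the $L^2(m)$ projection of $L_v$ on the span of $\{L_u:u\in S\}$. Define
$$
\Pi b=b|_S+\sum_{v\in U\setminus S}b(v)b_v,\qquad d_i=f_i-g_i,\qquad h_i=\Pi d_i.
$$
Then $\mathsf E(L_uL_d)=\mathsf E(L_uL_h)$ for $u\in S$, and $\|d\|$ is comparable to $\|h\|+x$. On $\mathbb R^S$ we use the inner product
$$
\langle b,b'\rangle_\star=\sum_{u\in S}b(u)b'(u)/f^\star(u).
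$$
It makes the Jacobian of the mean update self-adjoint, which is the reversibility noticed by Martin (2012). Let $\varepsilon_0=\min_Sf^\star/2$.

**Lemma 3.** *Suppose $Y_i\sim m$ and $r_{i-1},\rho_{i-1}\le\varepsilon_0$. Then $h_i=h+w\Psi$, where $\|\Psi\|\le C$, $\ \mathsf E_{i-1}\|\Psi\|^2\le C\|d\|^2$, and*
$$
\langle h,\mathsf E_{i-1}\Psi\rangle_\star\le-c\|h\|_\star^2+C\|h\|_\star\{\|d\|(\|d\|+\rho)+\iota x\}.
$$
*Here $\iota=0$ if the model is well specified and $\iota=1$ otherwise.*

*Proof.* The vector $\Psi=\Pi\{\Phi(Y_i,f)-\Phi(Y_i,g)\}$ is bounded, and $L_f,L_g\ge1/2$. For $u\in S$, the $u$-coordinate of the difference in braces is
$$
d(u)(L_u/L_f-1)-g(u)L_uL_d/(L_fL_g).
$$
Its $L^2$ norm is $O(\|d\|)$. We have $\mathsf EL_u=1$ and $|1/(L_fL_g)-1|\le C(|L_f-1|+|L_g-1|)$, so its mean is
$$
-f^\star(u)\mathsf E(L_uL_h)+O\{\|d\|(r+\rho)\}.
$$
For $v\notin S$, the coordinate is $f(v)(L_v/L_f-1)$. It has $L^2$ norm $O(x)$ and mean $f(v)(\mathsf EL_v-1)+O(xr)$, and $\mathsf EL_v=1$ in the well-specified case. Finally, $r\le\|d\|+\rho$ and $\mathsf EL_h^2\ge c\|h\|_\star^2$. ∎

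The same projection removes the leading drift from the logarithm of a redundant mass.

**Lemma 4.** *Let the model be well specified, $v\in U\setminus S$ and $Y_i\sim m$. Put $T_i=\log f_i(v)-\langle b_v,f_i|_S\rangle_\star$.*

*(a) If $0<\theta w\le1$, then $\mathsf E_{i-1}e^{-\theta(T_i-T_{i-1})}\le\exp\{C\theta w(x+r^2+w+\theta w)\}$.*

*(b) If $r\le\varepsilon_0$, then $T_i-T_{i-1}\le wX_i$, where $\mathsf E_{i-1}X_i\le C(x+r^2)$ and $\mathsf E_{i-1}X_i^2\le C$.*

*Proof.* The increment is $\log(1+w\xi)-w\chi$, where $\xi=L_v/L_f-1$ and $\chi=\langle b_v,\Phi(Y_i,f)|_S\rangle_\star$ is bounded. The identity
$$
1/L_f-1=-(L_f-1)+(L_f-1)^2/L_f\tag{7}
$$
gives $\mathsf E\chi=-\mathsf E\{L_{b_v}(L_f-1)\}+O(r^2)$ for $r\le\varepsilon_0$. By boundedness this holds for all $f$. Orthogonality then gives
$$
\mathsf E\chi=-\mathsf E\{L_v(L_f-1)\}+O(x+r^2).\tag{8}
$$

For (a), replace $\xi$ by the smaller variable $\tilde\xi=L_v/\tilde L-1$, with $\tilde L$ as in Lemma 1. Since $1/\tilde L\ge2-L_f$, (8) gives $\mathsf E(\tilde\xi-\chi)\ge-C(x+r^2)$. Hence $Z=\log(1+w\tilde\xi)-w\chi$ satisfies
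$$
Z\ge-Cw,\qquad \mathsf EZ^2\le Cw^2,\qquad \mathsf EZ\ge-Cw(x+r^2+w).
$$
Now use $e^{-\theta Z}\le1-\theta Z+C\theta^2Z^2$.

For (b), take $X_i=\xi-\chi$, whose second moment is bounded since $L_f\ge1/2$. Put $L'=\sum_{u\notin S}f(u)L_u\le L_f$. Then $|L_f-1|\le Cr+L'$, so $(L_f-1)^2/L_f\le Cr^2+2L'$. Multiply (7) by $L_v$, take expectations and subtract (8). ∎

## 4 PR with estimated support

### 4.1 Setup

An error requires $\ell_n(U)\ge\ell_n(S)$ for some $U\ne S$. Sets that miss an atom are easily dismissed.

**Lemma 5.** *If $U\not\supseteq S$, then $\mathsf P\{\ell_n(U)-\ell_n(S)\ge-cn\}\le Ce^{-n^c}$.*

*Proof.* The set $\mathbb F_U$ is bounded away from $f^\star$. By (4), applied on the whole grid,
$$
\mathsf E\sqrt{L_f}\le1-\tfrac12\mathsf E(\sqrt{L_f}-1)^2\le e^{-c},\qquad f\in\mathbb F_U.
$$
So $\sum_{i\le n}\log L_{f_{i-1,U}}(Y_i)\le-cn$ except with probability $e^{-cn/2}$. Take $k=\lceil n^{1/3}\rceil$. Off the event in Lemma 2, (2) and (3) give
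$$
\sum_{i\le n}\log L_{g_{i-1}}(Y_i)\ge-Ck^2-C\sum_{i\le n}\eta_i,
$$
and the right side is $o(n)$. ∎

From now on $U\supsetneq S$ and
$$
\Delta_n=\ell_n(U)-\ell_n(S)=\sum_{i=1}^n\log\frac{L_{f_{i-1}}(Y_i)}{L_{g_{i-1}}(Y_i)}.
$$
The next lemma says that $U$ can compete only if its redundant mass becomes very small.

**Lemma 6.** *If the model is well specified and $0<a<1/2$, then*
$$
\mathsf P\Bigl(\Delta_n\ge0,\ \min_{j\le n}x_j>n^{-a}\Bigr)\le Ce^{-n^c}.
$$

*Proof.* Take $k=\lceil n^\delta\rceil$ with $0<2\delta<1-2a$. Stop all sums at the first $i\ge k$ with $r_i>\varepsilon_0$ or $\rho_i>\eta_i$. By Lemma 2, stopping occurs with probability at most $Ce^{-n^c}$. Unmarked sums run over $k\le i<n$.

*Step 1.* Before stopping, $1/L_g=1-L_{g-f^\star}+O(\eta^2)$ uniformly. Since $\mathsf EL_d=0$,
$$
\mathsf E(L_d/L_g)=-\mathsf E(L_hL_{g-f^\star})+O(\eta^2\|d\|)\le C\eta\|h\|_\star+C\eta^2\|d\|.
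$$
Use the identity $2\sqrt z=2+(z-1)-(\sqrt z-1)^2$, the bound $L_g\le2$, and (4) to obtain
$$
\log\mathsf E\sqrt{L_f/L_g}\le-c\|d\|^2+C\eta\|h\|_\star+C\eta^4.
$$
By A1, except with probability $e^{-k}$,
$$
\Delta_n-\Delta_k\le Ck-c\sum\|d_i\|^2+C\sum\eta_i\|h_i\|_\star.\tag{9}
$$

*Step 2.* To bound the last sum, put
$$
\psi_i(h)=(\|h\|_\star^2+\eta_i^6)^{1/2},\qquad \sigma_i=\psi_i(h_i),\qquad \alpha_i=\eta_{i-1}/w_i,
$$
and let $Z_i=\alpha_i\{\psi_{i-1}(h_i)-\sigma_{i-1}\}$. The function $\psi$ is 1-Lipschitz, its Hessian is at most $\eta^{-3}$, and $\|h\|_\star^2/\sigma\ge\sigma-\eta^3$. Lemma 3 therefore gives $|Z_i|\le C\eta$, $\ \mathsf E_{i-1}Z_i^2\le C\eta^2\|d\|^2$, and
$$
\mathsf E_{i-1}Z_i\le-c\eta\sigma+C\eta^4+C\eta^2\|d\|+C(\eta+w\eta^{-2})\|d\|^2.
$$
Thus, for any $\varepsilon>0$ and all large $n$,
$$
\log\mathsf E_{i-1}e^{Z_i}\le-c\eta\sigma+\varepsilon\|d\|^2+C_\varepsilon\eta^4,
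$$
with $c$ independent of $\varepsilon$. By A1, except with probability $e^{-k}$,
$$
\sum Z_{i+1}+c\sum\eta_i\sigma_i\le k+C_\varepsilon+\varepsilon\sum\|d_i\|^2.
$$
Now $Z_i\ge\alpha_i(\sigma_i-\sigma_{i-1})$, $\ |\alpha_{i+1}-\alpha_i|=o(\eta_i)$ and $\alpha_{k+1}\sigma_k\le Ck$. Summation by parts gives $\sum Z_{i+1}\ge-Ck-o(1)\sum\eta_i\sigma_i$. Consequently
$$
\sum\eta_i\|h_i\|_\star\le\sum\eta_i\sigma_i\le C_\varepsilon k+C\varepsilon\sum\|d_i\|^2.\tag{10}
$$

*Step 3.* The product $\prod_{i\le k}L_{f_{i-1}}(Y_i)$ has mean one. With (2) and (3) for $g_i$, this gives $\Delta_k\le Ck^2$ except with probability $e^{-k}$. Combining (9) and (10) with $\varepsilon$ small yields
$$
\Delta_n\le Ck^2-c\sum x_i^2.
$$
For large $n$ this is negative when every $x_i$ exceeds $n^{-a}$. ∎

### 4.2 Large-sample theory

We first bound the probability that the redundant mass becomes small.

**Lemma 7.** *If the model is well specified and $a>1-\gamma$, then $\mathsf P(\min_{j\le n}x_j\le n^{-a})\le e^{-ct_n}$ for large $n$.*

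*Proof.* Fix $a_0\in(1-\gamma,a)$ and put $\lambda=(a-a_0)\log n$. Let $k=\lfloor\delta t_n\rfloor$, so that $W_k\le C\delta^{1-\gamma}\log n$. For small $\delta$, (2) gives $x_i>n^{-a_0}$ for all $i\le k$. By (6) with $z=W_k\ge kw_k$, except with probability $e^{-c_0k}$,
$$
\sum_{i>k}w_ir_{i-1}^2\le CW_k.\tag{11}
$$

Suppose $x_j\le n^{-a}$ for some $j\le n$. Let $s-1\ge k$ be the last time before $j$ at which the mass exceeds $n^{-a_0}$. Then $f_s(v)\ge cn^{-a_0}$ for some $v\in U\setminus S$. Since $T_i-\log f_i(v)$ is bounded, $T_s-T_j\ge\lambda-C$.

Take $\theta=1/w_k$. If (11) holds, then
$$
\sum_{i=s+1}^jw_i(x_{i-1}+r_{i-1}^2+w_i+\theta w_i)\le n^{-a_0}W_n+CW_k.
$$
The first term vanishes, and the second is an arbitrarily small multiple of $\lambda$ when $\delta$ is small. For each fixed triple $(s,j,v)$, Lemma 4(a) and A1 therefore bound the probability of this situation by $e^{-\theta\lambda/2}$. There are $O(n^2)$ triples, and $\theta\lambda\ge ct_n^\gamma\log n=ct_n$. Since $\log n=o(t_n)$, the claim follows. ∎

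For the lower bound we construct an error in three stages. The larger model first gains a lead. Its extra mass is then driven almost to zero. Finally the two runs merge before the lead is lost.

Let $U=S\cup\{v\}$, let $1_v$ be the point mass at $v$, and put $f^\circ=(f^\star+1_v)/2$ and $q_+=m_{f^\circ}$. Apply Lemmas 2 and 5 with grid $U$ and true density $q_+$. They show that, for some $c_2>0$, the event
$$
G_k=\{\Delta_k\ge c_2k,\ f_k\ge f^\star/3\}\tag{12}
$$
has probability tending to one when $Y_1,\ldots,Y_k$ are drawn from $q_+$.

**Lemma 8.** *Let $q$ be neutral for $U=S\cup\{v\}$, with $\mathsf E_qL_v=1-\kappa<1$. Let $A$ be a sufficiently large fixed integer and $N=Ak$. Under $\mathsf Q$, let the data be independent, with density $q_+$ for $i\le k$, $\ q$ for $k<i\le N$, and $m$ for $i>N$. The following hold with $\mathsf Q$-probability tending to one as $k\to\infty$.*

*(i) $\sum_{i>k}w_ir_{i-1}^2\le C$, and $r_i,\rho_i\le\varepsilon_0$ for all $i\ge N$.*

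*(ii) $x_j\le e^{-\kappa(W_j-W_k)/2}$ for $j=N$, and for all $j\ge N$ if $q=m$.*

*(iii) $\Delta_j\ge c_2k/2$ for $N\le j\le\tau$, where $\tau=\inf\{i\ge N:x_i>i^{-2}\}$.*

*Proof.* Events of vanishing probability are discarded without comment.

(i) We prove the claim with any fixed $\varepsilon\in(0,\varepsilon_0]$ in place of $\varepsilon_0$. On $G_k$ we have $D_k\le\log3$. Applying (6) to both runs with $z=1$ gives
$$
\sup_{i\ge k}D_i\le C,\qquad\sum_{i>k}w_ir_{i-1}^2\le C,\qquad\sum_{i>k}w_i\rho_{i-1}^2\le CW_k,
$$
with $C$ independent of $A$. So some $s\in[k,N)$ has $r_s^2+\rho_s^2\le CW_k/(W_N-W_k)$. This bound tends to $C/(A^{1-\gamma}-1)$, so $D(f_s),D(g_s)\le\varepsilon^2/8$ for large $A$. Apply (6) again, from every starting time in $[k,N)$, with $z=\varepsilon^2/8$. The total failure probability is at most $2Ne^{-ck^\gamma}$. Hence $r_i,\rho_i\le\varepsilon$ for all $i\ge N$.

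(ii) Since $D_i$ stays bounded, (3) gives $1/L_{f_i}\le1+Cr_i$ for $i\ge k$. Therefore
$$
\log x_j\le\sum_{i=k+1}^jw_i\{L_v(Y_i)(1+Cr_{i-1})-1\}.
$$
The martingale part is at most one, by A2. While the data have density $q$, Cauchy–Schwarz and (i) bound the sum of conditional means by $-\kappa(W_j-W_k)+C(W_j-W_k)^{1/2}$. This proves (ii).

(iii) The same bound on $1/L_{f_i}$ gives
$$
\sum_{i=k+1}^N\log L_{f_{i-1}}(Y_i)\ge-C\sum_{i=k+1}^Nr_{i-1}\ge-C(N/w_N)^{1/2}.
$$
The product $\prod_{i=k+1}^NL_{g_{i-1}}(Y_i)$ has mean one, so its logarithm is at most $\sqrt k$. Thus $\Delta_N\ge c_2k-o(k)$.

Let $\tau'$ be the smaller of $\tau$ and the first $i\ge N$ with $\max(r_i,\rho_i)>\varepsilon$. Put $a_i=\mathsf E_{\mathsf Q}(\|h_i\|_\star^2;\ i<\tau')$. For small $\varepsilon$ and large $k$, Lemma 3 and $\|d\|\le C(\|h\|_\star+x)$ give
$$
a_i\le(1-cw_i)a_{i-1}+Cw_ii^{-4},\qquad i>N.
$$
Since $iw_i\to\infty$, induction gives $a_i\le Ce^{-c(W_i-W_N)}+Ci^{-4}$. Summing square roots,
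$$
\mathsf E_{\mathsf Q}\sum_{N\le i<\tau'}\|d_i\|\le CN^\gamma=o(k).
$$
By (3), $\Delta_{i+1}-\Delta_i\ge-C\|d_i\|$ for $N\le i<\tau'$, and $\tau'=\tau$ by (i). Markov's inequality completes the proof. ∎

The main result now follows.

**Theorem 1.** *Suppose the model is well specified and $S\ne\mathscr U$. There are constants $0<c\le C<\infty$ such that, for all large $n$,*
$$
\exp\{-C(\log n)^{1/(1-\gamma)}\}\le\mathsf P(\hat U_n\ne S)\le\exp\{-c(\log n)^{1/(1-\gamma)}\}.
$$

*Proof.* For the upper bound, choose $a\in(1-\gamma,1/2)$ and apply Lemmas 5–7 to the finitely many competitors of $S$.

For the lower bound, fix $v\notin S$. By linear independence there is a bounded function $R$ with $\int Rp_u=0$ for $u\in S$ and $\int Rp_v=1$. For small $\kappa>0$, the density $q=m(1-\kappa R)$ meets the conditions of Lemma 8. Take $k=\lceil t_n\rceil$. Then
$$
W_N-W_k\sim\frac{A^{1-\gamma}-1}{1-\gamma}\log n,
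$$
so for large $A$ part (ii) gives $x_N\le n^{-3}$.

Consider times $j\in[N,n]$ up to and including the first at which $x_j>n^{-2}$. By Lemma 4(b), A2 and part (i), with $\mathsf Q$-probability tending to one, all of them satisfy
$$
T_j-T_N\le1+Cn^{-2}W_n+C\sum_{i>k}w_ir_{i-1}^2\le C.
$$
Then $x_j\le Cn^{-3}$, so the level $n^{-2}$ is not crossed by time $n$. Hence $\tau>n$, and (iii) gives $\mathsf Q(\Delta_n>0)\to1$. Finally,
$$
K(\mathsf Q,\mathsf P)=kK(q_+,m)+(N-k)K(q,m)\le Ct_n,
$$
and A3 gives the result. ∎

The upper bound is summable. With Lemma 2 and the Borel–Cantelli lemma, it supplies the missing step in the well-specified consistency claim of Martin (2012).

**Corollary 1.** *Under the conditions of Theorem 1, almost surely $\hat U_n=S$ for all large $n$, and $\|f_{n,\hat U_n}-f^\star\|=O(n^{-\beta})$ for every $\beta<\gamma/2$.*

For comparison, let $\ell_n^\dagger(U)$ be the exact log marginal likelihood under a fixed Dirichlet prior on $\mathbb F_U$.

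**Proposition 1.** *Under the conditions of Theorem 1, for each $v\notin S$ and all large $n$,*
$$
\mathsf P\{\ell_n^\dagger(S\cup\{v\})>\ell_n^\dagger(S)\}\ge n^{-C}.
$$

*Proof.* Let $f=(1-x)f^\star+x1_v$ with $x^2=A\log n/n$. Let $\mathsf Q$ be the law of $n$ independent draws from $m_f$, so that $K(\mathsf Q,\mathsf P)\le CA\log n$.

The set $\{f':f'\ge(1-1/n)f\}$ has prior mass at least $n^{-C}$, uniformly in $f$. Hence
$$
\ell_n^\dagger(S\cup\{v\})\ge\sum_{i\le n}\log m_f(Y_i)-C\log n,
$$
with $C$ independent of $A$. The Bayesian predictive densities for $S$ have the form $m_g$ with $g\in\mathbb F_S$, and (4) gives $\int\sqrt{m_gm_f}\le e^{-cx^2}$. Thus
$$
\ell_n^\dagger(S)\le\sum_{i\le n}\log m_f(Y_i)-cA\log n
$$
with $\mathsf Q$-probability tending to one. Take $A$ large and apply A3. ∎

PR owes its advantage to the slowness with which it discards redundant mass. Under misspecification that slowness can disappear.

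**Theorem 2.** *Suppose $\int p_v\,m/m_{f^\star}<1$ for some $v\in\mathscr U$. Then*
$$
\mathsf P(\hat U_n\supsetneq S\text{ for all large }n)>0.
$$
*This remains true if any fixed real-valued penalty depending on $U$ is added to $\ell_n(U)$.*

*Proof.* Necessarily $v\notin S$, and Lemma 8 applies with $q=m$. For large $k$, the bound in (ii) is below $j^{-2}$ for all $j\ge N$, so $\tau=\infty$. Thus, for every large fixed $k$, the event $\{\inf_{j\ge N}\Delta_j\ge c_2k/2\}$ has positive $\mathsf Q$-probability. Only $k$ coordinates have been changed and $q_+\ll m$, so it also has positive $\mathsf P$-probability. Choose $k$ so that $c_2k/2$ exceeds the difference in penalties. On this event $S$ is never selected after time $N$. By Lemma 5, almost surely $\hat U_n\supseteq S$ eventually. ∎

So the convergence stated in Martin (2013) fails under this kind of misspecification, and a fixed positive prior on supports does not restore it. All results here concern one pass through the data in the order sampled. They do not cover the averaging over permutations used in that paper's computations.

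### 4.3 The constant for a one-point support

Suppose $m=p_{u_0}$ for some $u_0\in\mathscr U$. For $v\ne u_0$ define
$$
\Lambda_v(s)=\log\int e^{s(1-p_v/m)}m,\qquad B_v=\int_0^\infty\Lambda_v(y^{-\gamma})\,dy,
$$
$$
I_v=(1-\gamma)\,2^{-1/(1-\gamma)}\,(\gamma/B_v)^{\gamma/(1-\gamma)}.
$$
For $s>0$ we have $0<\Lambda_v(s)\le C\min(s,s^2)$, so $0<B_v<\infty$. By calculus,
$$
\sup_{z>0}(az-B_vz^{1/\gamma})=(2a)^{1/(1-\gamma)}I_v,\qquad a>0.\tag{13}
$$

**Theorem 3.** *If $m=p_{u_0}$ and $|\mathscr U|\ge2$, then*
$$
\lim_{n\to\infty}\frac{\log\mathsf P(\hat U_n\ne\{u_0\})}{(\log n)^{1/(1-\gamma)}}=-\min_{v\ne u_0}I_v.
$$
*Given an error, $\hat U_n$ contains $u_0$ and a maximizer of $B_v$ with probability tending to one.*

*Proof. Upper bound.* Fix $U\supsetneq\{u_0\}$ and $1-\gamma<a_0<a<1/2$. By Lemma 6 it suffices to bound the probability that $x_j\le n^{-a}$ for some $j\le n$.

Put $\nu_i=x_0(i+1)^{-a_0}$, so that $\sum w_i\nu_{i-1}<\infty$. Given such a $j$, let $s-1$ be the last $i<j$ with $x_i\ge\nu_i$. By (2), $f_s(v)\ge cs^{-a_0}$ for some $v\in U\setminus\{u_0\}$. For $s<i\le j$ we have $L_{f_{i-1}}\le1+\nu_{i-1}\bar L$, where $\bar L=\sum_uL_u$. Therefore
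$$
\prod_{i=s+1}^j(1+w_i\xi_i)\le Cn^{-a}s^{a_0},\qquad\xi_i=\frac{L_v(Y_i)}{1+\nu_{i-1}\bar L(Y_i)}-1.\tag{14}
$$

The $\xi_i$ are independent, with $\xi_i\ge-1$, $\ \mathsf E\xi_i\ge-C\nu_{i-1}$ and $\mathsf E\xi_i^2\le C$. For $\theta\ge1$, let $\lambda_i(\theta)$ be the positive part of $\log\mathsf E(1+w_i\xi_i)^{-\theta}$. Using Taylor's theorem when $\theta w_i\le1$, and $\xi_i\ge-1$ otherwise,
$$
\lambda_i(\theta)\le C\theta w_i\nu_{i-1}+C\min(\theta w_i,\theta^2w_i^2).\tag{15}
$$
For $i=\lceil y\theta^{1/\gamma}\rceil$, bounded convergence gives $\lambda_i(\theta)\to\Lambda_v(y^{-\gamma})$ as $\theta\to\infty$. The first term in (15) tends to zero along these indices and has sum $O(\theta)$. The second is at most $C\min(y^{-\gamma},y^{-2\gamma})$, which is integrable. Dominated convergence now gives
$$
\sum_{i\ge1}\lambda_i(\theta)=\{B_v+o(1)\}\theta^{1/\gamma}.
$$

For fixed $(s,j,v)$, Markov's inequality bounds the probability of (14) by
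$$
(Cn^{-a}s^{a_0})^\theta\exp\Bigl\{\sum_{i>s}\lambda_i(\theta)\Bigr\}.
$$
Fix a small $\delta>0$. If $s>n^\delta$, take $\theta=s^{\gamma-1/2}$. The sum is then $O(\theta)$ by (15), so the bound is at most $e^{-n^c}$. If $s\le n^\delta$, take $\theta=zt_n^\gamma$. The bound is then at most
$$
\exp\bigl[-t_n\{(a-\delta a_0)z-B_vz^{1/\gamma}+o(1)\}\bigr].
$$
Optimize $z$ by (13), sum over the $O(n^2)$ triples, and let $\delta\downarrow0$ and $a\uparrow1/2$. This gives
$$
\limsup_n t_n^{-1}\log\mathsf P(\hat U_n=U)\le-\min_{v\in U\setminus\{u_0\}}I_v.\tag{16}
$$
Sets not containing $u_0$ are negligible by Lemma 5.

*Lower bound.* Fix $v\ne u_0$, take $U=\{u_0,v\}$, and drop the subscript $v$. Fix $a>1/2$ and let $z$ attain the supremum in (13). We have $\int_0^\infty\Lambda(zy^{-\gamma})\,dy=Bz^{1/\gamma}$. Convexity permits differentiation under the integral, so
$$
\int_0^\infty y^{-\gamma}\Lambda'(zy^{-\gamma})\,dy=a.
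$$
Choose $\delta$ small and $A$ large, so that the integral over $[\delta,A]$ exceeds some $a'>1/2$. Put $k=\lceil\delta t_n\rceil$, $\ N=\lceil At_n\rceil$ and $s_i=zt_n^\gamma w_i$.

Under $\mathsf Q$, let the data be independent, with density $q_+$ for $i\le k$, density $m\exp\{s_i(1-L)-\Lambda(s_i)\}$ for $k<i\le N$, and density $m$ afterwards. For $k<i\le N$, the $s_i$ stay in a compact subset of $(0,\infty)$. Each tilted observation contributes $s_i\Lambda'(s_i)-\Lambda(s_i)\ge0$ to the divergence. Riemann sums give
$$
K(\mathsf Q,\mathsf P)\le t_n\{\delta K(q_+,m)+az-Bz^{1/\gamma}+o(1)\}.\tag{17}
$$

By (1), the odds $\omega_i=x_i/(1-x_i)$ satisfy
$$
\frac{\omega_i}{\omega_{i-1}}=1+\frac{w(L-1)}{1+(1-w)x(L-1)}\le e^{w(L-1)}.
$$
On $G_k$ we have $\omega_k\le2$. So (12) and A2 show that, with $\mathsf Q$-probability tending to one,
$$
\omega_j\le C\exp\Bigl\{-\sum_{i=k+1}^{\min(j,N)}w_i\Lambda'(s_i)\Bigr\}\quad\text{for all }j\ge k.
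$$
Since $\Lambda'(s_i)\ge c$, this gives $\sum_{j=k}^N\omega_j\le C/w_N=o(k)$. By the choice of $\delta$ and $A$, it also gives $x_j\le n^{-a'}$ for all $j\ge N$.

The increments of $\Delta$ are $\log\{1+x(L-1)\}\ge-\omega$, so $\Delta_N\ge c_2k-o(k)$. After time $N$ they are at least $x(L-1)-x^2(L-1)^2$. Restrict these terms to $x\le n^{-a'}$ and sum up to time $n$. The first sum is a martingale with variance $O(n^{1-2a'})$, and the second has mean $O(n^{1-2a'})$. Hence $\mathsf Q(\Delta_n>0)\to1$.

Apply A3 with (17), and let $\delta\downarrow0$ and $a\downarrow1/2$. This gives $\liminf t_n^{-1}\log\mathsf P(\hat U_n\ne\{u_0\})\ge-I_v$ for every $v$. The limit follows, and the last assertion follows from it, (16) and Lemma 5. ∎

For $|S|\ge2$, Theorem 1 gives the order of the exponent, but we have not proved that the corresponding limit exists. Tilting the data then also moves the weights on $S$, and the calculation above no longer applies.

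### 4.4 Examples

Both examples use the normal kernel $p_u=\mathsf N(u,1)$, for which Assumptions 1 and 2 hold whenever $m$ is normal.

*Example 1.* Let $m=p_{u_0}$ with $u_0\in\mathscr U$. Then $L_v$ has the law of the exponential Brownian martingale at time $(v-u_0)^2$. By Jensen's inequality, $\Lambda_v$ and hence $B_v$ increase strictly with $|v-u_0|$. Theorem 3 says that a wrong estimate contains a grid point farthest from $u_0$, with conditional probability tending to one. The component easiest to distinguish from the truth is the one whose mass is most easily lost early, after which it costs almost nothing to keep. Refining a grid with fixed endpoints leaves the exponent unchanged, while moving the farthest point outward reduces it.

*Example 2.* Let $m=\mathsf N(\mu,1)$ with $\mu\notin\mathscr U$ and $|\mathscr U|\ge3$. The ratio $m/m_{f^\star}$ is the reciprocal of a positive sum of exponentials, so it is log-concave. Its normal convolution $F(u)=\int p_u\,m/m_{f^\star}$ is therefore log-concave and real analytic. If $F$ equaled one at three points, it would equal one on an interval and hence everywhere. Completeness of the normal family would give $m=m_{f^\star}$, contradicting identifiability of finite normal mixtures. Since $F\le1$ on the grid, some grid point has $F(v)<1$, and Theorem 2 applies.

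Thus the error probability vanishes faster than every power of $n$ when the mean is a grid point, and does not vanish for any other mean.

## Appendix: Three standard inequalities

**A1** (Ville's inequality). Let $Z_i$ be adapted and $V_i$ predictable, with $\mathsf E_{i-1}e^{Z_i}\le e^{V_i}$ for $i>k$. Given the first $k$ observations, the probability that $\sum_{i=k+1}^j(Z_i-V_i)\ge z$ for some $j$ is at most $e^{-z}$.

**A2** (Kolmogorov's inequality). If $X_i$ is adapted and $\mathsf E_{i-1}X_i^2\le C$ for $i>k$, then
$$
\mathsf P\Bigl\{\sup_j\Bigl|\sum_{i=k+1}^jw_i(X_i-\mathsf E_{i-1}X_i)\Bigr|>1\Bigr\}\le C\sum_{i>k}w_i^2.
$$
If the hypothesis of A1 or A2 holds only up to a stopping time, the conclusion holds for the stopped sum.

**A3** (Entropy inequality). If $\mathsf Q(G)>0$, then $\log\mathsf P(G)\ge-\{K(\mathsf Q,\mathsf P)+\log2\}/\mathsf Q(G)$.
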